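# The Limits of Conservativity in Annotated Defeasible Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotated defeasible logic allows four defeasible logics to be used within one theory. Governatori and Maher state that it extends each of them conservatively, under six semantics of failure: if $d$ is the only proof tag used in annotations, then the $d$-conclusions are those of the original logic. We show that this is false for one of the six, the L-stable semantics, and we determine the extent of the failure for finite propositional theories without fail-expressions.

We characterise the sets of models that can survive when annotations $d$ and rules for new atoms are added to a theory. For the ambiguity propagating logics, these are all non-empty sets of stable models, and one annotated literal occurrence always suffices. One such occurrence also takes sceptical inference in these logics from polynomial time to $\Pi^p_2$-complete. For the ambiguity blocking logics, conservativity can fail with no annotated occurrence at all. For all four logics, recognising the theories on which the L-stable models are preserved is $\Pi^p_3$-complete. We also give tight bounds for model selection and for this recognition problem under the stable semantics.

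**Keywords:** defeasible logic, annotated logics, L-stable models, conservative extension, computational complexity

## 1 Introduction

A court may apply different standards of proof to different questions in the same case. It expects that fixing the standard for one question will not settle another question that is logically prior to it. Annotated defeasible logic (Governatori and Maher 2017) was designed for such cases. A premise of a rule can be tagged with the form of inference by which it must be established. For instance, the ambiguity propagating tag $\delta$ models proof beyond reasonable doubt.

Suppose that three witnesses are each presumed credible. Ann and Bob discredit one another. Carl's testimony undermines itself, and Ann also discredits Carl. Letting each name stand for the credibility of that witness, we have

$$
\begin{array}{lll}
r_1:\ \Rightarrow \mathit{Ann} \qquad & r_4:\ \mathit{Bob} \leadsto \neg\mathit{Ann} \qquad & \\
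r_2:\ \Rightarrow \mathit{Bob} & r_5:\ \mathit{Ann} \leadsto \neg\mathit{Bob} & \\
r_3:\ \Rightarrow \mathit{Carl} & r_6:\ \mathit{Carl} \leadsto \neg\mathit{Carl} & r_7:\ \mathit{Ann} \leadsto \neg\mathit{Carl}
\end{array}
$$

where each defeater is superior to the presumption it opposes. The dispute between Ann and Bob is symmetric and does not depend on Carl. Accordingly, the logic of $\delta$, under the L-stable semantics, draws no conclusion about Ann.

Now suppose that Ann may discredit Carl only if she is credible beyond reasonable doubt. We replace $r_7$ by

$$r_7':\ \delta\,\mathit{Ann} \leadsto \neg\mathit{Carl}.$$

We were already reasoning with $\delta$, so the annotation appears redundant. Indeed, Theorem 6 of Governatori and Maher (2017) asserts that no $\delta$-conclusion changes. Nevertheless, the annotated theory concludes that Ann is credible beyond reasonable doubt (see Example 2).

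The purpose of this paper is to establish how far such interference can go, and how many annotations it requires. The interfering clauses cannot be chosen freely: they are other readings of the same rules, and they can consult the logic of interest only through annotations or through its notion of support. Even so, a single annotated occurrence, with rules for new atoms, can impose any satisfiable condition on the L-stable models of an ambiguity propagating logic.

The next section recalls annotated defeasible logic. Section 3 characterises the sets of models that annotations can select, and finds the exact number of annotations needed. Section 4 gives lower bounds on the cost of inference and of recognising conservativity, with matching upper bounds. We then discuss related work. Full proofs are in the appendix.

## 2 Annotated Defeasible Logic

A *defeasible theory* $D=(F,R,>)$ has facts $F$, labelled rules $R$, and an acyclic superiority relation $>$ on labels. Rules are strict ($\to$), defeasible ($\Rightarrow$), or defeaters ($\leadsto$). The first two kinds are *supportive*. The complement of a literal $q$ is ${\sim}q$. Throughout, theories are finite and propositional, and contain no fail-expressions.

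There are four proof tags. The tags $\partial,\partial^*$ are *blocking*, and $\delta,\delta^*$ are *propagating*. The starred tags use individual defeat, and the others use team defeat.

An annotation function $\alpha$ maps each occurrence of a literal in the body of a non-strict rule to a proof tag or to $\mathtt{free}$. We call $\alpha$ a *$d$-annotation* if it uses only $d$ and $\mathtt{free}$. Then $|\alpha|$ is the number of occurrences mapped to $d$.

The meaning of the annotated theory $\alpha(D)$ is given by a logic program $\mathcal M(\alpha(D))$, which we present in ground form. We abbreviate the predicates `definitely`, `defeasibly`, `supported`, `overruled`, `defeated` and `beaten` to $\Delta,P,S,O,E$ and $B$.

For a rule $r$ and a tag $t$, let $P_t[r]$ be the conjunction containing $P_t(p)$ for each free or unannotated body literal $p$ of $r$, and $P_{t'}(p)$ for each body literal $p$ annotated by a proof tag $t'$. Define $S_t[r]$ in the same way. The predicate $\Delta$ is the closure of the facts under the strict rules, and for each tag $t$ there are the following clauses.

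$$
\begin{array}{lll}
c1 & P_t(q)\leftarrow \Delta(q) & \\
c2 & P_t(q)\leftarrow \mathtt{not}\,\Delta({\sim}q),\ P_t[r],\ \mathtt{not}\,O_t(r,q) & r \text{ supportive for } q\\
c3 & O_t(r,q)\leftarrow P_t[s],\ \mathtt{not}\,E_t(r,s,q) & s \text{ a rule for } {\sim}q,\ t \text{ blocking}\\
c4 & O_t(r,q)\leftarrow S_t[s],\ \mathtt{not}\,E_t(r,s,q) & s \text{ a rule for } {\sim}q,\ t \text{ propagating}\\
c5 & E_t(r,s,q)\leftarrow P_t[u] & u \text{ supportive for } q,\ u>s,\ t\in\{\partial,\delta\}\\
c6 & E_t(r,s,q) & r>s,\ t\in\{\partial^*,\delta^*\}\\
c7 & S_t(q)\leftarrow \Delta(q) & \\
c8 & S_t(q)\leftarrow S_t[r],\ \mathtt{not}\,B_t(r,q) & r \text{ supportive for } q\\
c9 & B_t(r,q)\leftarrow P_t[s] & s \text{ a rule for } {\sim}q,\ s>r
\end{array}
$$

Labels range over those of $D$ and one spare label. Clauses $c1$ and $c7$ take the intended reading that a definite literal satisfies every annotation.

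Grounding the published meta-program also produces *redundant* atoms. Each of these has a fixed classical value, or always copies or always negates one of the atoms above. Such atoms cannot affect a comparison between sets of undefined atoms, so we disregard them. We likewise replace the $\Delta$-atoms by their fixed classical values.

The clauses for $t$ form *layer $t$*. The meta-program $\mathcal M_d(D)$ of the ordinary logic with tag $d$ (Maher and Governatori 1999; Antoniou et al. 2000) is layer $d$ of the unannotated theory, with $c7$–$c9$ omitted if $d$ is blocking. A $d$-annotation leaves layer $d$ unchanged. Thus $\mathcal M_d(D)$ is a part of $\mathcal M(\alpha(D))$ that depends on nothing outside itself. The restriction of a model to this part is its *projection*.

We use partial stable models (Przymusinski 1990). Such a model is

- *stable* if no atom is undefined;
- *regular* if no other partial stable model agrees with it on all its defined atoms;
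- *L-stable* if its set of undefined atoms is minimal under inclusion (Eiter et al. 1997).

Every L-stable model is regular. If there is a stable model, then the stable and L-stable models coincide. We write $\models_L$ for truth in all L-stable models.

For a $d$-annotation $\alpha$, we say that $\alpha(D)$ is *conservative* under a semantics if the models of $\mathcal M(\alpha(D))$ project onto exactly the models of $\mathcal M_d(D)$. A partial stable model of $\mathcal M_d(D)$ is determined by its $P_d$-atoms (Lemma 8). Hence this is the property asserted in Theorem 6 of Governatori and Maher (2017).

The propagating logics, taken alone, behave very well. The first two sentences of the next proposition are an instance of known results on signed programs (Kunen 1989; Dung 1992; Maher 2022).

**Proposition 1.** *Let $d$ be propagating. The regular, L-stable and stable models of $\mathcal M_d(D)$ coincide. An atom is true (false) in all of them iff it is true (false) in the well-founded model. Moreover, if $|\alpha|=0$ then $\alpha(D)$ is conservative under the L-stable semantics.*

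**Example 2.** Consider the theory of the introduction, with $r'_7$. In layer $\delta$ we have

$$P_\delta(\mathit{Ann})=\neg S_\delta(\mathit{Bob}),\qquad S_\delta(\mathit{Bob})=\neg P_\delta(\mathit{Ann}),$$

and both classical values of $P_\delta(\mathit{Ann})$ occur in stable models of that layer. In each blocking layer $t$ we have

$$P_t(\mathit{Carl})=\neg\big(P_t(\mathit{Carl})\lor P_\delta(\mathit{Ann})\big).$$

This has a two-valued solution exactly when $P_\delta(\mathit{Ann})$ is true, and in that case every layer has a stable model. So the L-stable models of the whole program are stable, and $P_\delta(\mathit{Ann})$ is true in all of them.

The published proof of Theorem 6 deletes the clauses on which the $d$-conclusions do not depend. Its authors observe that this step is unsound for stable models. The example shows that it is also unsound for L-stable models.

## 3 Selection of Models

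An *extension* of $D$ is obtained by adding rules whose heads are new atoms or their negations, and superiority statements among the new rules. Nothing in $D$ depends on the added rules.

Fix a tag $d$ and a semantics. An extension $D'$ is *neutral* if the models of $\mathcal M_d(D')$ project onto exactly the models of $\mathcal M_d(D)$. A set $K$ of partial stable models of $\mathcal M_d(D)$ is *selected with $m$ annotations* if there are a neutral extension $D'$ and a $d$-annotation $\alpha$ of $D'$, with $|\alpha|\le m$, such that the models of $\mathcal M(\alpha(D'))$ project onto exactly $K$. If conservativity always held, only the original set of models could be selected.

Each partial stable model $M$ of $\mathcal M_d(D)$ extends uniquely to all of layer $d$. Let $U(M)$ be the set of atoms undefined in that extension. A *cover* is a set $K$ of regular models of $\mathcal M_d(D)$ such that, for every partial stable model $N$, some $M\in K$ has $U(M)\subseteq U(N)$. When $d$ is propagating, Proposition 1 shows that the covers are just the non-empty sets of stable models.

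**Theorem 3 (Selection Theorem).** *Let $D$ be a theory, $d$ a proof tag, and $K$ a set of partial stable models of $\mathcal M_d(D)$. The following are equivalent.*

*(a) $K$ is a cover.*

*(b) For some extension $D'$ and some $d$-annotation $\alpha$ of $D'$, the L-stable models of $\mathcal M(\alpha(D'))$ project onto exactly $K$.*

*(c) Under the L-stable semantics, $K$ is selected with no annotation if $d$ is blocking, and with one annotation if $d$ is propagating.*

*If $d$ is propagating and $K$ is a cover specified by a Boolean circuit on the $P_d$-atoms, then the extension in (c) can have size linear in the size of $D$ plus the size of the circuit.*

The difficulty for a propagating tag is that new atoms can compute only monotone functions of the $P_d$-atoms. The proof guesses the complements of those atoms, and checks the guess by one monotone and one antitone condition. It passes both conditions through a single annotated literal, one as its provability and the other as its support.

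Part (a) describes what remains of conservativity. Every cover contains an L-stable model of $\mathcal M_d(D)$, so a $d$-annotation never reverses a $d$-conclusion. If $d$ is propagating, conclusions can be gained but not lost. If $d$ is blocking, they can also be lost.

**Example 4.** Let $D$ be the unannotated theory $r_1$–$r_7$, and let $d=\partial$. There are two regular models. In the first, Ann is credible and every atom is defined. In the second, Bob is credible, Ann is not, and $P_\partial(\mathit{Carl})$ is undefined. Only the first is L-stable, but the two together form a cover. So there is an extension of $D$ in which the ordinary logic concludes that Ann is credible, while annotated defeasible logic, with every literal free, does not.

We turn to the stable semantics. For stable models of $\mathcal M_d(D)$, write $M\le N$ if every $P_d$-atom true in $M$ is true in $N$.

**Theorem 5.** *Suppose that $\mathcal M_t(D)$ has a stable model for each of the four tags $t$. Under the stable semantics:*

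*(a) Every set of stable models of $\mathcal M_d(D)$ is selected with one annotation if $d$ is blocking, and with two if $d$ is propagating.*

*(b) A set selected with no annotation is empty or contains all stable models.*

*(c) If $d$ is propagating, a set selected with one annotation is upward closed or downward closed under $\le$.*

Thus the existence of stable models for all four logics, which Governatori and Maher identify as a requirement for conservativity, is not sufficient.

Table 1 summarises the two theorems. None of its entries can be reduced. To see this, take a theory of two independent switches, as defined in Appendix A, and let $K$ consist of the stable models in which exactly one switch is on. This is a cover, it omits some stable models, and for propagating $d$ it is neither upward nor downward closed. Now apply Proposition 1 and Theorem 5.

| | blocking $d$ | propagating $d$ |
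|---|:-:|:-:|
| L-stable semantics | 0 | 1 |
| stable semantics, with $D$ as in Theorem 5 | 1 | 2 |

*Table 1. The least number of annotations that suffices for every selectable set.*

## 4 The Cost of Annotation

By Proposition 1, sceptical L-stable inference in a propagating logic costs no more than computing a well-founded model. If conservativity held, the same would be true for every $d$-annotation.

**Theorem 6.** *Let $d$ be propagating. Given a theory $D$, a $d$-annotation $\alpha$ and a literal $q$, deciding whether $\mathcal M(\alpha(D))\models_L P_d(q)$ is in $\Pi^p_2$. The problem is solvable in polynomial time when $|\alpha|=0$, and is $\Pi^p_2$-complete when $|\alpha|=1$.*

One might hope to recover the conservativity theorem by adding a hypothesis that excludes just the offending theories. The next result shows that such a hypothesis would be harder to check than inference itself, unless the polynomial hierarchy collapses.

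**Theorem 7.** *Let $d$ be any of the four proof tags. Given a theory $D$ and a $d$-annotation $\alpha$, deciding whether $\alpha(D)$ is conservative is*

*(a) $\Pi^p_3$-complete under the L-stable semantics;*

*(b) $\Pi^p_2$-complete under the stable semantics, even for theories where all four programs $\mathcal M_t(D)$ have stable models.*

The lower bounds in both theorems come from one construction, which uses no facts or strict rules. Layer $d$ chooses some truth values, and a blocking layer reads them through annotations. That layer then evaluates the remaining quantifiers by minimising its undefined atoms.

## 5 Related Work

The closest work is that of Governatori and Maher (2017). Their Example 7 shows that, under the stable semantics, one layer can eliminate all the models of another. Theorem 5 shows that, with annotations, it can eliminate any chosen subset. Our results do not dispute their Theorem 6 for the other five semantics it covers.

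It is well known that minimising undefinedness is not modular. This has been studied for L-stable models (Eiter et al. 1997), for semi-stable extensions in argumentation (Baroni and Giacomin 2007; Baroni et al. 2014), and for semi-equilibrium models (Amendola et al. 2014). In those settings the dependent part is an arbitrary program or framework. Here it is generated from the same rules as the part it disturbs, and those rules are required to be neutral in the original logic. Our contribution is the exact extent of the interference under these constraints, and the number of annotations it needs.

Sceptical semi-stable reasoning is $\Pi^p_2$-complete (Dvořák and Woltran 2010), and Maher (2015) transfers lower bounds from abstract argumentation to defeasible formalisms. We borrow from Dvořák and Woltran the use of self-attacking markers to make different truth assignments incomparable. By Proposition 1, their lower bound does not carry over to $\mathcal M_\delta$ or $\mathcal M_{\delta^*}$ unless $\mathrm P=\mathrm{NP}$. Theorem 6 shows that the hardness appears with the first annotation. That projection adds a quantifier to the comparison of programs, as it does in Theorem 7, is familiar from Eiter et al. (2005).

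Signings are due to Kunen (1989). Maher (2022) revisits their consequences, including the case of an unsigned lower part such as our $\Delta$. Lemma 10 below is the standard argument from this literature.

## 6 Conclusion

Annotated defeasible logic is not a conservative extension of its component logics under the L-stable semantics. The surviving models must form a cover, and that is the only constraint. For the propagating logics, one annotation suffices both to realise every cover and to make inference $\Pi^p_2$-complete. Where standards of proof must not interfere in this way, the regular and well-founded semantics remain suitable choices.

## Appendix A: Auxiliary Results and Constructions

### Partial stable models

For a finite ground program, let $\Gamma(X)$ be the least model of its Gelfond–Lifschitz reduct by the set of atoms $X$. An interpretation is a pair $(L,H)$ with $L\subseteq H$, giving the true and the non-false atoms. Write $I\sqsubseteq J$ if $J$ agrees with $I$ wherever $I$ is defined. Since $\Gamma$ is antitone, the operator

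$$\Psi(L,H)=(\Gamma(H),\Gamma(L))$$

maps interpretations to interpretations and is $\sqsubseteq$-monotone. Its fixed points are the partial stable models, and the least of them is the well-founded model.

A set $C$ of atoms is *closed* if it contains the body atoms of every clause whose head is in $C$. Both $\Gamma$ and $\Psi$ commute with restriction to a closed set.

We use two standard facts. First, the partial stable models can be obtained by choosing one for the clauses of a closed set, substituting its values, and choosing one for the remaining clauses (Eiter et al. 1997). Second, if those remaining clauses have no positive recursion, their partial stable models are the solutions of their completion in Kleene's three-valued logic.

**Lemma 8.** *A partial stable model of layer $d$, or of $\mathcal M_d(D)$, is determined by its $P_d$-atoms. If $d$ is blocking, each partial stable model of $\mathcal M_d(D)$ extends uniquely to layer $d$, and the extension of a stable model is stable.*

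*Proof.* The values of $E_d$ and $B_d$ are functions of those of $P_d$. The $S_d$-atoms in $\Gamma(X)$ depend only on the $B_d$-atoms in $X$. So the values of $B_d$ determine those of $S_d$, which are classical if those of $B_d$ are. Finally, $O_d$ is a function of the other predicates. When $d$ is blocking, $\mathcal M_d(D)$ does not mention $B_d$ or $S_d$, so these values always give an extension. ∎

**Lemma 9.** *Let $C$ be closed. The partial stable models of a program restrict onto exactly those of the clauses for $C$. The same holds for regular models.*

*Proof.* Restrictions of fixed points of $\Psi$ are fixed points. Conversely, let $M$ be a partial stable model for $C$. Let $I$ be either the everywhere undefined interpretation, or a partial stable model with $I|_C\sqsubseteq M$. Let $J$ agree with $M$ on $C$ and with $I$ elsewhere.

Then $\Psi(J)|_C=M$ and $\Psi(J)\sqsupseteq\Psi(I)\sqsupseteq I$, so $\Psi(J)\sqsupseteq J$. Iterating $\Psi$ gives a partial stable model above $I$ that restricts to $M$. This proves the first claim. It also shows that a model whose restriction is not regular is not regular. Finally, if $M$ is regular, any regular model above an extension of $M$ restricts to $M$. ∎

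**Lemma 10.** *Consider a propagating layer in which any atoms of other layers have been replaced by classical values. Each partial stable model $I$ lies below two stable models that disagree on every atom undefined in $I$. In particular, the layer has a stable model.*

*Proof.* Let $A^+$ consist of the $P$-, $E$- and $B$-atoms, and $A^-$ of the $S$- and $O$-atoms. In every clause, the positive body atoms lie on the same side as the head, and the negated ones lie on the other side. Hence $\Gamma(X)\cap A^+$ depends only on $X\cap A^-$, and $\Gamma(X)\cap A^-$ depends only on $X\cap A^+$. If $I=(L,H)$, it follows that

$$(H\cap A^+)\cup(L\cap A^-)\qquad\text{and}\qquad (L\cap A^+)\cup(H\cap A^-)$$

are both fixed points of $\Gamma$. ∎

### Default atoms

A *default atom* is an atom $x$ with one rule $r_x:\ \Rightarrow x$, some defeaters for $\neg x$, and no other rule or fact for $x$ or $\neg x$. We say that the body of each defeater *attacks* $x$. An attack $s$ is *strong* if $s>r_x$, and *weak* otherwise. No other superiority statements involve these rules.

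The clauses for default atoms introduce no positive recursion. With $s$ ranging over the attacks on $x$, they give

$$
\begin{aligned}
P_t(x)&=\neg\textstyle\bigvee_s P_t[s] &&\text{for blocking } t,\\
P_t(x)&=\neg\textstyle\bigvee_s S_t[s] &&\text{for propagating } t,\\
S_t(x)&=\neg\textstyle\bigvee_{s\text{ strong}} P_t[s] &&\text{for every } t.
\end{aligned}
$$

All other atoms concerning $x$ or $\neg x$ are redundant: $O_t(r,x)=\neg P_t(x)$, $B_t(r_x,x)=\neg S_t(x)$, and the rest have fixed classical values. Below, literals are free unless an annotation is shown.

**Switches.** A *switch* is a pair of default atoms $z,\bar z$, where $\bar z$ attacks $z$ weakly and $z$ attacks $\bar z$ strongly. In each layer $t$, the value of $P_t(z)$ can be chosen freely, and it determines the other atoms of the switch. These are all defined if $P_t(z)$ is. The switch is *on* if $P_t(z)$ is true. The atom $P_t(\bar z)$ equals $\neg P_t(z)$ for blocking $t$, and is false for propagating $t$.

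**The loop.** The default atom $j$ attacks itself strongly. For blocking $t$, both $P_t(j)$ and $S_t(j)$ are always undefined. For propagating $t$, the value of $P_t(j)$ can be chosen freely, and $S_t(j)=\neg P_t(j)$.

**The guard.** Let $\bar d=\partial^*$ if $d=\partial$, and $\bar d=\partial$ otherwise. So $\bar d$ is a blocking tag different from $d$. Take rules $g_1,g_2:\ \Rightarrow g$ and $g_3,g_4:\ \leadsto\neg g$, with $g_1>g_3$ and $g_2>g_4$. Then $P_t(g)$ is true under team defeat and false under individual defeat.

If $\bar d=\partial$, let $h$ be $g$. Otherwise, let $h$ be a default atom attacked weakly by $g$. All atoms concerning $g$ and $h$ have fixed classical values. For blocking $t$, $P_t(h)$ is true iff $t=\bar d$.

## Appendix B: Proofs of Results

**Proof of Proposition 1.** By Lemma 10, every regular model is stable, so the three classes coincide. Applying that lemma to the well-founded model gives the second claim.

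If $|\alpha|=0$, the four layers share no atoms. The L-stable models of the whole program are then exactly the unions of L-stable models of the layers, and each layer has at least one. ∎

**Proof of Theorem 3.** Clearly (c) implies (b).

*(b) implies (a).* L-stable models are regular, so $K$ consists of regular models by Lemma 9. Let $N$ be a partial stable model of $\mathcal M_d(D)$. Extend it to a partial stable model $J$ of $\mathcal M(\alpha(D'))$. By finiteness, some L-stable model $I$ has its undefined atoms among those of $J$. Let $M\in K$ be the projection of $I$. Layer $d$ of $D$ is closed in the whole program, so $I$ and $J$ restrict there to the unique extensions of $M$ and $N$. Hence $U(M)\subseteq U(N)$.

*(a) implies (c), for blocking $d$.* For each literal $q$ of $D$, add a default atom $n_q$ attacked weakly by $q$. Then $P_d(n_q)=\neg P_d(q)$, and $S_d(n_q)$ is true. For $M\in K$, define the body

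$$\beta_M=\{q \mid P_d(q)\text{ is true in }M\}\cup\{n_q \mid P_d(q)\text{ is false in }M\}.$$

Suppose that $P_d[\beta_M]$ is true over a partial stable model $N$ of $\mathcal M_d(D)$. Then $N$ agrees with $M$ on every $P_d$-atom defined in $M$. The values of $E_d$ and $O_d$ are $\sqsubseteq$-monotone functions of the $P_d$-atoms, so $M\sqsubseteq N$. Since $M$ is regular, $N=M$. Thus $P_d[\beta_M]$ is true over $N$ iff $N=M$.

Add the loop $j$. For each $M\in K$, add a default atom $x_M$ with three attacks: a weak one with empty body, a strong one by $\beta_M$, and a strong one by $j$. This completes $D'$. We have

$$P_d(x_M)=\text{false},\qquad S_d(x_M)=\neg\big(P_d[\beta_M]\lor\text{undefined}\big).$$

Each partial stable model $N$ of $\mathcal M_d(D)$ extends uniquely to layer $d$ of $D'$. Within $\mathcal M_d(D')$, which has no $S_d$- or $B_d$-atoms, each new atom is redundant or always undefined. So $D'$ is neutral.

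Let every literal be free. The layers then share no atoms, so it suffices to find the L-stable models of layer $d$. Apart from redundant and always undefined atoms, the extension of $N$ leaves undefined exactly

$$U(N)\ \cup\ \{S_d(x_M)\mid M\in K,\ M\ne N\}.$$

If $N\in K$, this set is minimal, because no other model defines $S_d(x_N)$. If $N\notin K$, choose $M\in K$ with $U(M)\subseteq U(N)$. The set for $M$ is then strictly smaller. So $K$ is selected.

*(a) implies (c), for propagating $d$.* Every extension is neutral, by Proposition 1 and Lemma 9. Let $q_1,\dots,q_n$ be the literals of $D$, and put $v_i=P_d(q_i)$. By Lemma 8 we can identify a stable model with its vector $v$.

Take a circuit that accepts, among the stable models, exactly those in $K$. Moving its negations to the inputs gives a monotone circuit $\psi(v,y)$, of linear size, such that a stable model $v$ is in $K$ iff $\psi(v,\neg v)$ holds. Let $\chi(v,y)=\bigvee_i(v_i\land y_i)$. Now $\chi(v,y)$ is false iff $y\le\neg v$ coordinatewise. So, by monotonicity,

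$$v\in K\quad\text{iff}\quad \text{some } y \text{ makes } \psi(v,y) \text{ true and } \chi(v,y) \text{ false.}\tag{1}$$

Add switches $z_1,\dots,z_n$, and put $y_i=P_d(z_i)$. Monotone gates are built as follows. Given bodies $\beta_1,\dots,\beta_m$, add a default atom $w'$ attacked strongly by each $\beta_i$, and a default atom $w$ attacked weakly by $w'$. Then

$$P_d(w)=\neg S_d(w')=\textstyle\bigvee_i P_d[\beta_i],\qquad S_d(w)=\text{true}.$$

Using such gates, add atoms $w_1,w_2$ with $P_d(w_1)=\psi(v,y)$, $P_d(w_2)=\chi(v,y)$ and $S_d(w_2)$ true.

Next add the loop $j$, and a default atom $u$ attacked strongly by $w_1$. Add a default atom $k$, attacked weakly by $u$ and strongly by the body $\{w_2,j\}$. Since $S_d(u)=\neg P_d(w_1)$ and $S_d(j)=\neg P_d(j)$, we obtain

$$P_d(k)=\psi(v,y)\land P_d(j),\qquad S_d(k)=\neg\big(\chi(v,y)\land P_d(j)\big).$$

Let $D''$ be the theory built so far. Call a model of its layer $d$ *good* if it is stable and makes both $P_d(k)$ and $S_d(k)$ true. Both are true exactly when $P_d(j)$ and $\psi(v,y)$ are true and $\chi(v,y)$ is false. By (1), the good models project onto exactly $K$. In particular, a good model exists.

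To obtain $\alpha(D')$, add a new atom $c$ with the two rules

$$d\,k\Rightarrow c,\qquad\qquad j\Rightarrow c.$$

The first contains the only annotation. In every layer $t$,

$$P_t(c)=P_d(k)\lor P_t(j),\qquad S_t(c)=S_d(k)\lor S_t(j),$$

and the other atoms concerning $c$ or $\neg c$ are redundant. No rule uses $c$. So a partial stable model of $\mathcal M(\alpha(D'))$ amounts to four independently chosen components, one partial stable model for each layer of $D''$.

Let $V$ be the set of atoms undefined in the two blocking components. If the $d$-component is good and the other propagating component is stable, then the undefined set of the whole model is exactly $V$. If the $d$-component is not good, then either it has an undefined atom, or one of $P_\partial(c)$ and $S_\partial(c)$ is undefined. In that case the undefined set strictly contains $V$, and replacing the propagating components reduces it to $V$.

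Hence every L-stable model has a good $d$-component. Conversely, combine any good model with a stable model of the other propagating layer and L-stable models of the two blocking layers of $D''$. The result is L-stable. So $K$ is selected, and the size bound is clear from the construction. ∎

**Proof of Theorem 5.** *(a)* Let $K$ be a set of stable models of $\mathcal M_d(D)$.

Suppose that $d$ is blocking. Add the atoms $n_q$ of the previous proof, and a default atom $k$ attacked weakly by each $\beta_M$ with $M\in K$. Over a stable model $N$, the atom $P_d(k)$ is false if $N\in K$ and true otherwise. Add the guard, and a default atom $e$ attacked weakly by $\{h,\ d\,k,\ e\}$.

In layer $d$ the guard is false, so $P_d(e)$ is true and the extension is neutral. In layer $\bar d$ we have

$$P_{\bar d}(e)=\neg\big(P_d(k)\land P_{\bar d}(e)\big),$$

which has a classical solution iff $P_d(k)$ is false. The rest of that layer has a stable model, by hypothesis and Lemma 8. The propagating layers have stable models by Lemma 10. So $K$ is selected.

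Suppose that $d$ is propagating. Add the switches and gates defining $w_1$ and $w_2$ in the previous proof. Add a default atom $e_1$ with two weak attacks, by $e_1$ and by $d\,w_1$. Add a default atom $e_2$ attacked weakly by $\{e_2,\ d\,w_2\}$.

Given a stable model of layer $d$, the equations for $e_1$ and $e_2$ in a blocking layer have a classical solution iff $P_d(w_1)$ is true and $P_d(w_2)$ is false. The rest of each blocking layer has a stable model, since it adds only switches and acyclic definitions to $D$. The other propagating layer has one by Lemma 10. By (1), $K$ is selected.

*(b)* With no annotation, the layers share no atoms. By Lemma 8, either every stable model of $\mathcal M_d(D')$ extends to a stable model of the whole program, or none does. Now apply neutrality.

*(c)* By (b), we may assume there is exactly one annotated occurrence, $d\,k$. Let $M'$ be a stable model of $\mathcal M_d(D')$. The other propagating layer always has a stable model over $M'$. In a blocking layer, the clauses for $P$, $O$ and $E$ refer to layer $d$ only through $P_d(k)$, and any stable model of these clauses extends to $B$ and $S$, as in Lemma 8.

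So whether $M'$ extends to a stable model of the whole program depends only on the value of $P_d(k)$. It therefore suffices to prove two claims, for stable models $M\le N$ of $\mathcal M_d(D)$:

1. If $M$ extends to a stable model of $\mathcal M_d(D')$ with $P_d(k)$ true, then so does $N$.
2. If $N$ extends to a stable model of $\mathcal M_d(D')$ with $P_d(k)$ false, then so does $M$.

Use the partition from Lemma 10 for $\mathcal M_d(D')$, and write $I^+$ for the set of true $A^+$-atoms of $I$. For $X\subseteq A^+$, put

$$G(X)=\Gamma\big(\Gamma(X)\cap A^-\big)\cap A^+.$$

The operator $G$ is monotone and commutes with projection. The map $I\mapsto I^+$ is a bijection from the stable models to its fixed points. Also $M^+\subseteq N^+$, because $E_d$ and $B_d$ are monotone in $P_d$.

Let $M'$ be a stable extension of $M$, and put $X=M'^+\cup N^+$. Then $G(X)\supseteq M'^+$, and both $X$ and $G(X)$ project to $N^+$. So $G(X)\supseteq X$. Iteration reaches a fixed point that contains $M'^+$ and projects to $N^+$. This proves the first claim.

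Let $N'$ be a stable extension of $N$, and put $X=N'^+\setminus(N^+\setminus M^+)$. Then $G(X)\subseteq N'^+$, and both $X$ and $G(X)$ project to $M^+$. So $G(X)\subseteq X$, and iteration proves the second claim. ∎

**Proof of Theorems 6 and 7.** *Upper bounds.* The ground programs have polynomial size. Partial stability can be checked in polynomial time, so L-stability is in coNP. Hence sceptical inference is in $\Pi^p_2$. The polynomial case of Theorem 6 follows from Proposition 1.

Conservativity under the L-stable semantics is the conjunction of two conditions. The first is that each L-stable model of $\mathcal M_d(D)$ has an L-stable extension, which is a $\Pi^p_3$ condition. The second is that each L-stable model of $\mathcal M(\alpha(D))$ has an L-stable projection, which is a $\Pi^p_2$ condition. For stable models, the first condition is in $\Pi^p_2$ and the second always holds.

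*The construction.* Let $\varphi$ be a CNF formula over disjoint sets of variables $W,X,Y$, and let $a$ be one further variable. We build an annotated theory containing the guard, and an atom $[\ell]$ for each propositional literal $\ell$, as follows.

- For $v\in X\cup Y$, the atoms $[v],[\neg v]$ form a switch.
- For $v\in W\cup\{a\}$, there is a switch $z_v,\bar z_v$. The default atom $[\neg v]$ is attacked weakly by $d\,z_v$, and the default atom $[v]$ is attacked weakly by $[\neg v]$.

These are the only annotations, so $|\alpha|=|W|+1$. We also add the following default atoms, called *tests*. All attacks on them are weak.

- For each literal $\ell$ over $W\cup X$, the atom $m_\ell$ is attacked by $\{h,[\ell],m_\ell\}$.
- The atom $f$ is attacked by $\{h,[\neg a],f\}$.
- For each clause $\ell_1\lor\dots\lor\ell_p$ of $\varphi$, the atom $e$ is attacked by $\{h,[a],[{\sim}\ell_1],\dots,[{\sim}\ell_p],e\}$.

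In a blocking layer, each test $x$ satisfies an equation $P_t(x)=\neg(P_t(x)\land\gamma)$, where $\gamma$ involves no test. So $P_t(x)$ is true if $\gamma$ is false, and is undefined otherwise.

The atoms of each switch in each layer form a closed set. By Lemma 9, they are defined in every regular model. Thus the L-stable models are those with a minimal undefined set among the models in which all switches are defined.

Each classical setting of the switches, in all four layers, determines exactly one partial stable model. All its $S$-atoms are defined, because strong attacks occur only in switches. Hence the propagating layers are two-valued. The blocking layer other than $\bar d$ is also two-valued, because its guard is false. In particular, layer $d$ is two-valued, and the L-stable models of $\mathcal M_d(D)$ correspond to the classical settings of its switches.

In layer $\bar d$, the atoms $P_{\bar d}([\ell])$ describe a truth assignment $\nu$. Its values on $W\cup\{a\}$ come from the switches $z_v$ of layer $d$. Its values on $X\cup Y$ come from switches of layer $\bar d$. Every $\nu$ occurs, together with every setting of the remaining switches. Up to redundancy, the undefined atoms are the $P_{\bar d}$-atoms of

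- the tests $m_\ell$ with $\nu\models\ell$;
- the test $f$, if $\nu\models\neg a$;
- the test $e$, if $\nu\models a\land\neg\varphi$.

Because of the tests $m_\ell$, two such sets are comparable only when their assignments agree on $W\cup X$. So fix the values of $W\cup X$. If some values of $Y$ satisfy $\varphi$, the minimal models are those with $\nu\models a\land\varphi$. If none do, every model has exactly one of $e$ and $f$ undefined, and all are minimal.

Consequently, for every assignment $\omega$ to $W$:

1. there is an L-stable model whose assignment extends $\omega$ and makes $a$ true;
2. there is one whose assignment extends $\omega$ and makes $a$ false iff $\exists X\,\forall Y\,\neg\varphi(\omega,X,Y)$.

In both cases the switches of layer $d$ other than the $z_v$ can be set arbitrarily.

*Lower bound for Theorem 6.* Take $W=\emptyset$, so that $|\alpha|=1$. Then $\mathcal M(\alpha(D))\models_L P_d(z_a)$ iff $\forall X\,\exists Y\,\varphi$. Deciding the latter is $\Pi^p_2$-complete (Wrathall 1976).

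*Lower bound for Theorem 7(a).* Every L-stable model projects to a stable model of $\mathcal M_d(D)$. By 1 and 2, all stable models are obtained iff $\forall W\,\exists X\,\forall Y\,\neg\varphi$. Since $\neg\varphi$ is an arbitrary DNF formula, deciding this is $\Pi^p_3$-complete (Wrathall 1976).

*Lower bound for Theorem 7(b).* Take $X=\emptyset$. Omit the tests $m_\ell$ and $f$, omit the atoms for $a$, and delete $[a]$ from the attacks on $e$. A classical setting of the switches now gives a stable model iff $\nu\models\varphi$. So the theory is conservative under the stable semantics iff $\forall W\,\exists Y\,\varphi$.

We may assume that $\varphi$ is satisfiable: adding a new variable of $W$ as a disjunct to every clause ensures this, and preserves the truth value of the quantified formula. When the annotations are erased, layer $\bar d$ takes all of $\nu$ from its own switches, and so has a stable model. The other layers have stable models as before. Thus all four programs $\mathcal M_t(D)$ have stable models. ∎
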